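# On the Exact Robustness Limit of Latent-Based Watermarking

Claude

*Autonomous unpublished manuscript*

## Abstract

Yeh, Yu, Tsai and Lu argue that DDIM inversion is not invariant to rotation, scaling and translation (RST), and they bound the resulting detection error by a product of Lipschitz constants. We determine the worst-case error exactly, for every finite noise schedule. Suppose that an orthogonal transformation changes data probabilities by a factor of at most $e^\varepsilon$. The recovered seed then differs from the transformed seed by at most an explicit radius, independent of the dimension and of how far the image moves. For fine schedules this radius grows like $\sqrt{\log\Gamma}$, where $\Gamma$ is the product of their two DDIM constants. For flips, right-angle rotations and one-pixel shifts, we construct models that approach this radius on half of all watermarked images. We also determine the worst-case error caused by guidance of scale $g>1$. It is finite exactly when the prompt likelihood varies by a factor of at most $g/(g-1)$.

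## 1 Introduction

### 1.1 Background

A latent-based watermark is written into the initial noise, or seed, of a DDIM sampler [2]. The detector inverts the sampler and compares the result with a key. Tree-Ring [3] and RingID [4] use symmetric keys so that the mark can survive a rotation. This design relies on a rotation of the image acting approximately as a rotation of the seed.

### 1.2 Motivation

Yeh et al. [1] examine this premise for $T$-step DDIM with a minimum mean-squared error (MMSE) denoiser and exact inversion. Their Theorems 3.2 and 3.3 assert that invariance fails. Their Theorems 3.4 and 3.5 bound the damage through the distance between an image and its transformed copy.

For a flip in dimension $d$, that distance is typically of order $\sqrt d$, and the bound exceeds the norm of the whole seed. Their analysis also leaves unquantified a radius $r$, which absorbs effects such as the use of different guidance scales in generation and inversion. We ask how far these bounds can be improved.

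We make three contributions.

1. We give a dimension-free bound on the failure of equivariance. It holds for every image and needs no smoothness or log-concavity (Theorem 3.2).
2. We construct examples showing that the bound is exact, including its constant, for every schedule (Theorem 3.3). This determines the smallest safe detection threshold and the key separation that any decoder needs (Corollary 3.4).
3. We determine the worst-case contribution of guidance to $r$ and locate the point at which it becomes infinite (Theorem 3.6).

## 2 Related Work

RST-invariant watermarking through Fourier–Mellin features goes back to Ó Ruanaidh and Pun [5]. It is standard that an equivariant vector field has an equivariant flow [6]. Apart from [1], the closest work on approximate equivariance is AnchorMark [7]. It controls the rotation residual by the accumulated defect of the inversion field, under local Lipschitz assumptions. We assume only a property of the data law and obtain a matching lower bound.

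Another line of work studies how the probability flow map depends on its target. Chewi, Pooladian and Zhang [8] prove $L^2$ and $L^\infty$ stability in relative Fisher information. Chewi, Eichinger and Pooladian [9] treat relative entropy and Wasserstein distance. Those results concern generation in continuous time and require one target to be regular. Ours concern inversion with finitely many steps and allow arbitrary targets. Failures of inversion under classifier-free guidance [10] are studied empirically in [11].

We borrow four ideas. The convexity behind one inverse step appears in [1, 12]. The minimum of the symmetrized relative entropy at a given total variation is due to Gilardoni [13]. Our first construction uses the sampling bias caused by a nonzero terminal signal-to-noise ratio [14]. The density identity behind Proposition 3.7 is the deterministic form of the Feynman–Kac weight in [15].

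## 3 Exact Robustness of Latent-Based Watermarking

Secs. 3.1 and 3.2 set up the model. Sec. 3.3 determines the size of the non-invariance, Sec. 3.4 applies it to detection, and Sec. 3.5 treats guidance. The proofs are in Appendix B.

### 3.1 Notation

Norms are Euclidean. As in [1], the denoiser and the inverse are exact. We omit the autoencoder, so an image is a point of the space $\mathbb R^d$ in which the diffusion runs. A *model* is any probability measure $\mu$ on $\mathbb R^d$, and $A\mu$ is its image under a map $A$.

Fix a schedule $1>\bar\alpha_0>\dots>\bar\alpha_T>0$, and put

$$\sigma_t=\sqrt{1-\bar\alpha_t},\quad s_t=\frac{\sqrt{\bar\alpha_t}}{\sigma_t},\quad h_t=\frac{s_{t-1}}{s_t}-1,\quad H=\sum_{t=1}^Th_t,\quad \Gamma=\frac{s_0}{s_T}.$$

The number $\Gamma$ is the product of the two constants in [1, Theorem 3.4].

### 3.2 Formulation of DDIM and the Extremal Radius

The *posterior* of $\mu$ at $(t,z)$ is the probability measure proportional to

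$$\exp\big(s_t\langle z,X\rangle-s_t^2\|X\|^2/2\big)\,\mu(dX).$$

Its mean $m_t^\mu(z)$ is the MMSE denoiser. We use the same notation for unnormalized measures. In the variables $z_t=x_t/\sigma_t$, a DDIM step reads

$$z_{t-1}=z_t+(s_{t-1}-s_t)\,m_t^\mu(z_t).\tag{1}$$

Let $f_\mu$ map the seed $y=x_T$ to the image $x_0$.

The function $s_tm_t^\mu$ is the gradient of a finite log-Laplace transform. Hence (1) is the gradient of a 1-strongly convex function, and is a bijection with a 1-Lipschitz inverse. This recovers the inversion bound of [1]:

$$\|f_\mu^{-1}(x)-f_\mu^{-1}(x')\|\le\frac{\sigma_T}{\sigma_0}\|x-x'\|.\tag{2}$$

We do not use their generation bound, whose proof requires log-concavity.

For $k,\delta\ge0$, define

$$r_0=\frac{\delta}{\sigma_0},\qquad r_t=\frac{r_{t-1}+\sqrt{r_{t-1}^2+4kh_t}}{2},\qquad \rho(k,\delta)=\sigma_Tr_T,\tag{3}$$

and set $\rho(\infty,\delta)=\infty$.

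**Lemma 3.1.** *We have*

$$r_0^2+kH\le r_T^2\le r_0^2+2kH,\qquad H\ge T(\Gamma^{1/T}-1)\ge\log\Gamma.$$

*If $\max_th_t\to0$ with the endpoints of the schedule fixed, then $r_T^2\to r_0^2+2k\log\Gamma$.*

### 3.3 The Exact Size of the Non-Invariance

Let $A$ be orthogonal. Call $\mu$ *$\varepsilon$-invariant* if $e^{-\varepsilon}\mu\le A\mu\le e^{\varepsilon}\mu$. Define

$$\kappa_\varepsilon=\max_{\theta\ge0}\,(2\varepsilon-4\theta)\tanh\theta.$$

Then $\kappa_\varepsilon\le\min\{\varepsilon^2/4,\,2\varepsilon\}$. The two terms give its asymptotics for small and large $\varepsilon$, respectively.

The attack applies $A$ and then any perturbation of norm at most $\delta$, such as interpolation error or compression.

**Theorem 3.2 (Upper bound).** *If $\mu$ is $\varepsilon$-invariant and $\|x'-Ax\|\le\delta$, then*

$$\|f_\mu^{-1}(x')-Af_\mu^{-1}(x)\|\le\rho(\kappa_\varepsilon,\delta).$$

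**Theorem 3.3 (Matching example).** *Let $\varepsilon>0$, $\delta\ge0$ and $b\in\mathbb R$. Suppose that $Au=u$ and $Av=-v$ for unit vectors $u,v$. There are $\varepsilon$-invariant models $\mu_n$, supported on $\operatorname{span}(u,v)$, such that*

$$f_{\mu_n}^{-1}\big(Af_{\mu_n}(y)+\delta u\big)\longrightarrow Ay+\rho(\kappa_\varepsilon,\delta)\,u$$

*for every seed $y$ with $\langle y,u\rangle=b$ and $\langle y,v\rangle>0$. Moreover, $\mathrm{KL}(A\mu_n\|\mu_n)\to0$.*

Every pixel permutation with a cycle of even length satisfies the hypothesis: take $u$ constant and $v$ alternating on that cycle. This includes flips, right-angle rotations, and the one-pixel cyclic shift of an image of even width.

By Theorem 3.2, every 1-Lipschitz $A$-invariant feature of the seed moves by at most $\rho$. Fourier magnitudes under cyclic shifts are an example. For this feature the bound is exact, because with $u$ constant and $b\ge0$ the zero-frequency magnitude in Theorem 3.3 moves by $\rho$ in the limit.

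When $\varepsilon=\delta=0$, invariant features do not move at all. Read as a statement about such features, [1, Theorem 3.2] therefore needs an asymmetric model or a lossy transformation.

### 3.4 Detection Threshold and Key Separation

We use the scheme of [1], written with a masked subspace $V$ and its orthogonal projection $\Pi$. A seed *carries* the key $w\in V$ if $\Pi y=w$. The embedder draws the component in $V^\perp$ from the standard Gaussian. The detector accepts $x'$ if

$$\|\Pi f_\mu^{-1}(x')-w\|\le R.$$

Assume that $AV=V$, that $Aw=w\ne0$, and that $Av=-v$ for a unit vector $v\in V^\perp$. These conditions hold for a ring key in one channel under a flip, with $v$ in another channel.

**Corollary 3.4.** *Let $\varepsilon>0$.*

*(a) If $R\ge\rho(\kappa_\varepsilon,\delta)$, every attacked watermarked image is accepted, for every $\varepsilon$-invariant model. If $R<\rho(\kappa_\varepsilon,\delta)$, there is a sequence of $\varepsilon$-invariant models for which one fixed attack succeeds with probability at least $1/2-o(1)$.*

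*(b) Let $w'\in V$ be another key with $Aw'=w'$. If $\|w-w'\|<\rho(\kappa_\varepsilon,0)$, some $\varepsilon$-invariant model has seeds $y,y'$ carrying $w,w'$ with*

$$Af_\mu(y)=f_\mu(y').$$

*If $\|w-w'\|>\rho(\kappa_\varepsilon,0)$, no such collision exists.*

A collision prevents every decoder from always identifying the key, even one that knows the model and tries all transformations.

**Remark 3.5.** Average-case symmetry cannot replace $\varepsilon$-invariance. Taking $\varepsilon$ large and then $n$ large in Theorem 3.3 gives arbitrarily large error with arbitrarily small $\mathrm{KL}(A\mu\|\mu)$.

### 3.5 Effects of Guidance on $r$

Let $\mu$ be the unconditional model and $\nu$ the model conditioned on a prompt. Generation with guidance scale $g\ge1$ uses $g\,m_t^\nu-(g-1)m_t^\mu$ in (1). Write $F$ for the resulting map. The detector does not know the prompt and applies $f_\mu^{-1}$.

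Call $\nu$ *$B$-close* to $\mu$ if $\nu\propto\phi\mu$ with $1\le\phi\le e^B$. By Bayes' rule, this holds when the likelihood of the prompt varies over images by a factor of at most $e^B$. Define

$$\kappa(g,B)=\sup\left\{g\,\frac{\mathbb E[\phi\tau]}{\mathbb E\phi}-(g-1)\mathbb E\tau-\frac{\mathbb E[\tau e^\tau]}{\mathbb Ee^\tau}\right\},\tag{4}$$

where the supremum is over finitely valued random pairs $(\phi,\tau)\in[1,e^B]\times\mathbb R$. We call the expression in braces the *value* of the pair.

**Theorem 3.6.** *Let $B>0$.*

*(a) If $\nu$ is $B$-close to $\mu$ and $\|x'-F(y)\|\le\delta$, then*

$$\|f_\mu^{-1}(x')-y\|\le\rho(\kappa(g,B),\delta).$$

*(b) Fix $V$, a key $w$, a unit vector $u\in V$ and $R<\rho(\kappa(g,B),\delta)$. There are $B$-close pairs on $V\oplus\mathbb R^n$ for which the detector rejects $F(y)+\delta u$ with probability tending to one as $n\to\infty$. Under $\mu$, the $n$ unmasked coordinates are independent standard Gaussians.*

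*(c) We have $\kappa(1,B)=\kappa_{B/2}$. For $g>1$,*

$$\kappa(g,B)\le\log\big(1+g(e^B-1)\big)\quad\text{if }e^B\le\frac g{g-1},$$

*and $\kappa(g,B)=\infty$ otherwise.*

At $g=1$, part (a) gives a uniform stability bound for arbitrary $B$-close models:

$$\sup_x\|f_\mu^{-1}(x)-f_\nu^{-1}(x)\|\le\sigma_TB\sqrt{H/8}.$$

Above the threshold in (c), no fixed number of steps gives a uniform bound on $r$, even without an attack. A bound returns if we average over seeds and pass to continuous time.

**Proposition 3.7.** *Let $\mu$ have compact support, and let $\nu\le e^B\mu$, as holds for a prompt of probability $e^{-B}$. Replace both samplers by their differential equations on $[s_T,s_0]$. Draw $y=\sqrt{\bar\alpha_T}X+\sigma_TZ$, with $X\sim\nu$ and $Z$ an independent standard Gaussian. For every $g\ge1$, the recovered seed $\hat y$ satisfies*

$$\mathbb E\|\hat y-y\|^2\le\sigma_T^2\,gB\log\Gamma.$$

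***Design Guideline.*** For lossless transformations, the asymmetry of the model controls the error, however far the image moves. Symmetrizing the model therefore addresses the cause. At fixed $T$ and endpoints, geometrically spaced $s_t$ minimize $H$. By Lemma 3.1, they also minimize $\rho$ up to a factor of $\sqrt2$.

## 4 Numerical Values

The table evaluates (3) for a geometric schedule with $\Gamma=500$ and $\delta=0$. No trained model was run.

| Steps $T$ | 1 | 2 | 4 | 50 | $\infty$ |
|---|---|---|---|---|---|
| $r_T/\sqrt k$ | 22.34 | 7.48 | 4.82 | at most 3.64 | 3.53 |

For $\varepsilon=1$ and 50 steps, the error is at most $1.82$ in every dimension. For comparison, a $4\times64\times64$ seed has norm about $128$. With $\sigma_0=0.03$ and $\|Ax-x\|=128$, the bound (2) exceeds $4000$.

At the guidance scale $7.5$ used in [1], the critical likelihood ratio in Theorem 3.6 is $15/13$.

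## 5 Conclusion and Limitations

For nearly invariant models, the error bound of [1] can be improved to $\rho(\kappa_\varepsilon,\delta)$ and no further. The same recursion gives the exact worst-case error due to guidance.

Scaling and cropping are not orthogonal and are covered only through $\delta$. The examples exploit regions of very small data probability, which the sampler visits because of its initialization or its finite steps. They limit what can be deduced from the MMSE assumption, but do not show that trained networks behave this way. We do not claim that Proposition 3.7 is sharp.

# Appendix

## A Extremal Steps and Clocks (Prerequisites for Appendix B)

The examples are built in two stages. We first allow a different scalar model at each step. We then merge these models into one distribution, using extra coordinates whose posterior identifies the current step.

### A.1 The One-Step Constant

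**Lemma A.1.** *Theorem 3.6(c) holds. The supremum (4) is attained when $g=1$, and is positive for every $g\ge1$.*

*Proof.* Let $\pi$ be the underlying law. Define probability measures $P\propto\phi\pi$ and $Q\propto e^\tau\pi$.

Suppose first that $g=1$. Since $\tau=\log\phi-\log(dP/dQ)+\text{const}$, the value is

$$(\mathbb E_P-\mathbb E_Q)\log\phi-\mathrm{KL}(P\|Q)-\mathrm{KL}(Q\|P).$$

Let $\Delta$ be the total variation distance between $P$ and $Q$. The value is zero if $\Delta=0$, so assume $\Delta>0$. The first term is at most $B\Delta$. Apply data processing to the event $\{dP/dQ>1\}$, whose $Q$-probability we call $q$:

$$\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\ge\Delta\int_q^{q+\Delta}\frac{dx}{x(1-x)}\ge4\Delta\operatorname{artanh}\Delta.$$

The last inequality holds because the integrand is convex and symmetric about $1/2$. Writing $\Delta=\tanh\theta$ bounds the value by $(B-4\theta)\tanh\theta$. Equality holds on the two points $\zeta=\pm1$ with

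$$\pi(\zeta)\propto e^{(\theta-B/2)\zeta},\qquad \phi=e^{B(1+\zeta)/2},\qquad \tau=(B/2-2\theta)\zeta.$$

The optimal $\theta$ lies in $(0,B/4)$. For this pair $\mathbb E_P\tau\ge\mathbb E\tau$, so its value remains positive when $g>1$.

Now let $g>1$, and put $\omega=g\phi/\mathbb E\phi-(g-1)$. Then $\mathbb E\omega=1$, and the value is $\mathbb E[\omega\tau]-\mathbb E_Q\tau$.

If $e^B\le g/(g-1)$, then $0\le\omega\le1+g(e^B-1)$. The Gibbs variational inequality and $\mathrm{KL}(Q\|\pi)\ge0$ give

$$\mathbb E[\omega\tau]\le\mathbb E[\omega\log\omega]+\log\mathbb Ee^\tau\le\log\big(1+g(e^B-1)\big)+\mathbb E_Q\tau.$$

If $e^B>g/(g-1)$, take $\phi=1$ on an event $S$ and $\phi=e^B$ elsewhere. When $\pi(S)>0$ is small enough, $\omega<0$ on $S$. For $\tau=-L\mathbf 1_S$, the value is at least $-L\,\mathbb E[\omega\mathbf 1_S]$, which tends to infinity with $L$. ∎

### A.2 Scalar Models That Attain the Recursion

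**Lemma A.2.** *Suppose that a pair in (4) has value $k>0$, and define $r_t$ by (3). For every $b_T\in\mathbb R$, there are numbers $b_{T-1},\dots,b_0$, finitely supported probability measures $Q_t$ on $\mathbb R$, and measures $P_t$ with $Q_t\le P_t\le e^BQ_t$, such that at each step $t$:*

- *the denoiser $g\,m_t^{P_t}-(g-1)m_t^{Q_t}$ sends $b_t$ to $b_{t-1}$;*
- *the denoiser $m_t^{Q_t}$ sends $b_t+r_t$ to $b_{t-1}+r_{t-1}$.*

*Proof.* Replace $\phi$ by $\mathbb E[\phi\mid\tau]$, which preserves the value. Let $\pi$ be the law of $\tau$, and define $\omega$ as above. Note that $r_t>0$ for $t\ge1$. Set

$$b_{t-1}=b_t+h_t\,\mathbb E[\omega\tau]/r_t.$$

Give $Q_t$ the atoms $\eta=\tau/(s_tr_t)$, with weights proportional to $\pi(\tau)\exp(-s_tb_t\eta+s_t^2\eta^2/2)$. Put $P_t=\phi Q_t$.

At $b_t$, the posteriors of $Q_t$ and $P_t$ are proportional to $\pi$ and $\phi\pi$. This proves the first claim.

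At $b_t+r_t$, the posterior of $Q_t$ is proportional to $e^\tau\pi$, under which $\tau$ has mean $\mathbb E[\omega\tau]-k$. The step therefore ends at $b_{t-1}+r_t-kh_t/r_t$. By (3), this equals $b_{t-1}+r_{t-1}$. ∎

### A.3 Clocks

A *clock* is a sequence of laws $\lambda_n$ on Euclidean spaces, together with measurable maps $J_n$ into a fixed finite set of labels. Given points $a_T,\dots,a_0$ depending on $n$, put

$$\bar\xi_t=\frac{a_{t-1}-a_t}{s_{t-1}-s_t}.$$

These points form a *track with labels $j_T,\dots,j_1$* if the following holds for each $t\ge1$. Whenever $a'-a_t\to0$, the posterior $\Lambda$ of $\lambda_n$ at $(t,a')$ satisfies

$$\int(\xi-\bar\xi_t)\,d\Lambda\to0,\qquad\int_{\{J_n\ne j_t\}}\big(1+\|\xi-\bar\xi_t\|\big)\,d\Lambda\to0.\tag{5}$$

**Lemma A.3.** *Attach to each label $j$ a nonzero finite measure $M_j$ of finite support in $\mathbb R$. Let*

$$\mu_n(d\xi,d\eta)\propto\lambda_n(d\xi)\,M_{J_n(\xi)}(d\eta).$$

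*Along a track, $a'-a_t\to0$ and $b'\to b$ imply*

$$m_t^{\mu_n}(a',b')-\big(\bar\xi_t,\ m_t^{M_{j_t}}(b)\big)\to0.$$

*Proof.* Put $Z_j=\int\exp(s_tb'\eta-s_t^2\eta^2/2)\,dM_j$. The posterior of $\xi$ is $\Lambda$ reweighted by $W=Z_{J_n(\xi)}/Z_{j_t}$. This weight is bounded uniformly in $n$ and equals one on $\{J_n=j_t\}$. By (5),

$$\int W\,d\Lambda\to1,\qquad\int W(\xi-\bar\xi_t)\,d\Lambda\to0.$$

This proves the claim for the first coordinate. Given $\xi$, the posterior mean of $\eta$ is $m_t^{M_{J_n(\xi)}}(b')$. These means are bounded and continuous in $b'$, and the label is $j_t$ with posterior probability tending to one. ∎

By induction on the steps, the sampler follows the track up to $o(1)$, and its last coordinate follows the scalar steps of $M_{j_T},\dots,M_{j_1}$. The same holds for a guided combination of two models with the same clock, because the coefficients $g$ and $1-g$ sum to one.

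**Lemma A.4 (Two Gaussians).** *Let $\lambda_n=\frac12N(n,1)+\frac12N(-n,1)$. There are odd maps $J_n:\mathbb R\to\{0,\pm1,\dots,\pm T\}$ with $\lambda_n(J_n\ne0)\to0$ such that every fixed $a>0$ starts a track with labels $j_t=t$. Its negative is a track with labels $-t$.*

*Proof.* At $(t,a')$, the posterior is a mixture of

$$N\Big(\frac{\pm n+s_ta'}{1+s_t^2},\ \frac1{1+s_t^2}\Big),$$

with log-odds $2s_tna'/(1+s_t^2)$ in favor of the plus sign.

Define the track by $a_T=a$ and $\bar\xi_t=(n+s_ta_t)/(1+s_t^2)$. Then $a_t\ge a$, so the minus component has weight $e^{-\Omega(n)}$ when $a'-a_t\to0$. Substitution gives

$$n-\bar\xi_{t-1}=\frac{s_{t-1}+s_ts_{t-1}^2}{s_t+s_ts_{t-1}^2}\,(n-\bar\xi_t),$$

and this factor exceeds one. Hence $\bar\xi_t/n\to c_t$, with limits independent of $a$. Since $c_T=1/(1+s_T^2)$ and $c_t\ge1/(1+s_t^2)$, we have

$$0<c_1<\dots<c_T<1.$$

Choose $\gamma>0$ smaller than half of every gap in this list. Give $\xi$ the label $\pm t$ when $|\xi/n\mp c_t|<\gamma$, and the label $0$ otherwise. Gaussian tails give $\lambda_n(J_n\ne0)\to0$ and $\Lambda(J_n\ne t)=e^{-\Omega(n)}$. Both posterior components have mean $O(n)$ and variance at most one, so (5) follows by Cauchy–Schwarz. Symmetry gives the negative track. ∎

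**Lemma A.5 (One Gaussian).** *Let $\lambda_n=N(0,I_n)$. There are maps $J_n:\mathbb R^n\to\{1,\dots,T\}$ such that $a_T=y_n/\sigma_T$ starts a track with labels $j_t=t$ whenever $\|y_n\|^2/n\to1$.*

*Proof.* The posterior at $(t,a')$ has mean $s_ta'/(1+s_t^2)$ and covariance $I_n/(1+s_t^2)$. Define the track by $\bar\xi_t=s_ta_t/(1+s_t^2)$. The first condition in (5) is then immediate.

We have $\sigma_t^2\|a_t\|^2/n\to\gamma_t$, where $\gamma_T=1$ and

$$\gamma_{t-1}=\gamma_t\,\frac{(1+s_ts_{t-1})^2}{(1+s_t^2)(1+s_{t-1}^2)}<\gamma_t.$$

Thus the posterior mean of $\|\xi\|^2/n$ tends to $\beta_t=1-\bar\alpha_t(1-\gamma_t)$. These limits are distinct, since $\bar\alpha_t$ and $1-\gamma_t$ both increase as $t$ decreases.

Label $\xi$ by the index of the $\beta_j$ nearest to $\|\xi\|^2/n$. Gaussian concentration of the norm gives $\Lambda(J_n\ne t)=e^{-\Omega(n)}$. Cauchy–Schwarz then gives the second condition in (5). ∎

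## B Proofs of the Main Results

**Proof of Lemma 3.1.** Equation (3) gives $r_t\ge r_{t-1}$ and $r_t(r_t-r_{t-1})=kh_t$. Therefore

$$r_t^2-r_{t-1}^2=2kh_t-(r_t-r_{t-1})^2,\qquad(r_t-r_{t-1})^2\le kh_t.$$

Summation gives the bounds on $r_T^2$. The bound on $H$ follows from $\prod_t(1+h_t)=\Gamma$ and the arithmetic–geometric mean inequality. Under refinement, $H\to\log\Gamma$ and

$$\sum_t(r_t-r_{t-1})^2\le r_T\sqrt{k\max_th_t}\to0.\qquad∎$$

**Proof of Theorem 3.6.** Part (c) is Lemma A.1.

(a) Assume that $\kappa=\kappa(g,B)$ is finite. Let $z_t$ be the guided trajectory of $y$, and let $z_t'$ be the $\mu$-trajectory ending at $x'/\sigma_0$. Put $e_t=z_t'-z_t$.

Let $\pi$ be the posterior of $\mu$ at $(t,z_t)$, and put $\tau=s_t\langle e_t,X\rangle$. The posterior of $\nu$ at $z_t$ is proportional to $\phi\pi$. The posterior of $\mu$ at $z_t'$ is proportional to $e^\tau\pi$. Subtracting the two updates and pairing with $e_t$ gives

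$$\|e_t\|^2-\langle e_t,e_{t-1}\rangle=h_t\left\{g\,\frac{\mathbb E_\pi[\phi\tau]}{\mathbb E_\pi\phi}-(g-1)\mathbb E_\pi\tau-\frac{\mathbb E_\pi[\tau e^\tau]}{\mathbb E_\pi e^\tau}\right\}.$$

The vector $(\phi,\tau,\phi\tau,e^\tau,\tau e^\tau)$ is $\pi$-integrable because of the Gaussian factor in the posterior. Its mean lies in the convex hull of its range, so a finitely valued pair has the same value. Consequently,

$$\|e_t\|^2-\|e_t\|\,\|e_{t-1}\|\le\kappa h_t.$$

Solving this quadratic inequality and starting from $\|e_0\|\le r_0$ gives $\|e_t\|\le r_t$ by induction. Multiply by $\sigma_T$ at $t=T$.

(b) The function $\rho(\cdot,\delta)$ is continuous and tends to infinity. We can therefore choose a pair with value $k>0$ and $\rho(k,\delta)>R$. Apply Lemma A.2 with $b_T=\langle w,u\rangle/\sigma_T$.

Place the clock of Lemma A.5 on $V^\perp$, place $\eta$ along $u$, and set the other data coordinates to zero. Build $\mu_n$ with $M_t=Q_t$ and $\nu_n$ with $M_t=P_t$. These models are $B$-close, and the $\xi$-marginal of $\mu_n$ is $N(0,I_n)$.

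Realize the unmasked seed coordinates as the first $n$ terms of one independent Gaussian sequence. Almost surely, they satisfy the hypothesis of Lemma A.5.

By Lemmas A.2 and A.3, the guided trajectory from $y$ ends at $(a_0,b_0)+o(1)$. The $\mu_n$-trajectory from $y+\sigma_Tr_Tu$ ends at $(a_0,b_0+r_0)+o(1)$. Their remaining coordinates agree throughout. Hence

$$f_{\mu_n}\big(y+\rho(k,\delta)u\big)-\big(F(y)+\delta u\big)\to0.$$

By (2), the detector statistic tends almost surely to $\rho(k,\delta)>R$. ∎

**Proof of Theorem 3.2.** Put $\nu=A\mu$. Orthogonality gives $m_t^\nu(Az)=Am_t^\mu(z)$, and therefore

$$Ax=f_\nu\big(Af_\mu^{-1}(x)\big).$$

The model $\nu$ is $2\varepsilon$-close to $\mu$. Apply Theorem 3.6(a) and (c) with $g=1$. ∎

**Proof of Theorem 3.3.** Apply Lemma A.2 to the optimal pair for $g=1$ and $B=2\varepsilon$, with $b_T=b/\sigma_T$. Use the clock of Lemma A.4 and set

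$$M_t=e^{-\varepsilon}P_t,\qquad M_{-t}=Q_t,\qquad M_0=\text{the unit mass at }0.$$

The vectors $u,v$ are orthogonal. Embed the resulting model $\mu_n$ by $(\xi,\eta)\mapsto\xi v+\eta u$.

The map $A$ exchanges the labels $t$ and $-t$. Since $\lambda_n$ is symmetric and $e^{-\varepsilon}M_{-t}\le M_t\le e^\varepsilon M_{-t}$, the model is $\varepsilon$-invariant. The ratio $d(A\mu_n)/d\mu_n$ equals one on label $0$, whose mass tends to one. It is bounded elsewhere, so $\mathrm{KL}(A\mu_n\|\mu_n)\to0$.

Write $y/\sigma_T=av+b_Tu+z^\perp$, where $a>0$ and $z^\perp\perp u,v$. Its trajectory follows the positive track, uses the models $P_t$, and ends at $a_0v+b_0u+z^\perp+o(1)$. Thus

$$\frac{Af_{\mu_n}(y)+\delta u}{\sigma_0}=-a_0v+(b_0+r_0)u+Az^\perp+o(1).\tag{6}$$

The seed $Ay+\sigma_Tr_Tu$ starts at $-av+(b_T+r_T)u+Az^\perp$, and $Az^\perp\perp u,v$. Its trajectory follows the negative track and uses the models $Q_t$. By Lemma A.2, it also ends within $o(1)$ of the right side of (6). Inequality (2) completes the proof. ∎

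**Proof of Corollary 3.4.** If $y$ carries $w$, then $\Pi Ay=w$. Theorem 3.2 therefore gives acceptance in (a) and the absence of collisions in (b).

For the converse in (a), apply Theorem 3.3 with $u=w/\|w\|$ and $b=\|w\|$. The detector statistic tends to $\rho(\kappa_\varepsilon,\delta)$ on the event $\langle y,v\rangle>0$, which has probability $1/2$. Fatou's lemma gives the claim.

For the collision in (b), put $u=(w'-w)/\|w'-w\|$ and $b=\langle w,u\rangle$. Fix a seed $y$ carrying $w$ with $\langle y,v\rangle>0$. For a model $\mu$, write

$$D(\mu)=f_\mu^{-1}\big(Af_\mu(y)\big)-Ay.$$

Theorem 3.3 supplies a model $\mu$ on $\operatorname{span}(u,v)$ with $\langle D(\mu),u\rangle>\|w'-w\|$.

The models $\mu^\theta=(1-\theta)\mu+\theta A\mu$, for $0\le\theta\le1/2$, are $\varepsilon$-invariant. The model $\mu^{1/2}$ is invariant because $A^2$ fixes its support, so $D(\mu^{1/2})=0$. The sampler is continuous in $\theta$, and its inverses are uniformly Lipschitz by (2). Hence $D(\mu^\theta)$ is continuous in $\theta$.

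For some $\theta$, we therefore have $\langle D(\mu^\theta),u\rangle=\|w'-w\|$. Since $D(\mu^\theta)\in\operatorname{span}(u,v)$ and $v\perp V$, the seed $y'=Ay+D(\mu^\theta)$ carries $w'$. It satisfies $f_{\mu^\theta}(y')=Af_{\mu^\theta}(y)$ by definition. ∎

**Proof of Proposition 3.7.** Index the denoisers by $s$. Let $p_s^\mu$ and $p_s^\nu$ be the densities of $sX+Z$ under the two models. Each satisfies

$$\partial_sp+\operatorname{div}(pm)=0,\qquad\nabla\log p=-z+sm.$$

Put $\ell=\log(p^\nu/p^\mu)$. Then $\ell\le B$ and $\nabla\ell=s(m^\nu-m^\mu)$. Compact support makes the denoisers and their derivatives bounded, so all the flows are diffeomorphisms.

Let $z_s$ follow the guided velocity $U=gm^\nu-(g-1)m^\mu$, and let $q_s$ be its density. Along this trajectory,

$$\frac d{ds}\log q=-\operatorname{div}U,\qquad\frac d{ds}\log p^\nu=-\operatorname{div}m^\nu+\langle U-m^\nu,\nabla\log p^\nu\rangle,$$

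and likewise for $\mu$. Combining these identities gives

$$\frac d{ds}\left[(g-1)\ell+\log\frac{p^\nu}{q}\right]=\frac{g(g-1)}s\|\nabla\ell\|^2.$$

At $s_T$, we have $q=p^\nu$ and $\mathbb E\ell\ge0$. At $s_0$, we have $\ell\le B$ and $\mathbb E\log(p^\nu/q)\le0$. For $g>1$, it follows that

$$\mathbb E\int_{s_T}^{s_0}\|\nabla\ell(z_s)\|^2\,\frac{ds}s\le\frac Bg.$$

Let $z_s'$ follow $m^\mu$ with $z_{s_0}'=z_{s_0}$, and put $e_s=z_s'-z_s$. Monotonicity of $m^\mu$ gives

$$\frac12\frac d{ds}\|e_s\|^2\ge-\frac gs\,\|e_s\|\,\|\nabla\ell(z_s)\|.$$

Thus $\|e_{s_T}\|\le g\int_{s_T}^{s_0}\|\nabla\ell(z_s)\|\,ds/s$. Cauchy–Schwarz yields $\mathbb E\|e_{s_T}\|^2\le gB\log\Gamma$, and $\hat y-y=\sigma_Te_{s_T}$. The case $g=1$ follows from continuity of the flows in $g$ and Fatou's lemma. ∎
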